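# Variance-Aware Linear Bandits Need the Order of Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many linear bandit algorithms, including the variance-aware algorithm VOFUL of Zhang, Yang, Ji and Du (2021), are *symmetric*: they treat past samples as an unordered set. We determine how well such algorithms can do when the noise variances are unknown. Let $d$ be the dimension, $K$ the number of rounds and $V$ the total noise variance.

- For $V\ge1$ and $K\ge d^5$, the minimax regret of symmetric algorithms is $\widetilde\Theta(\min\{d^{3/2}\sqrt V,\ d\sqrt V+d^2\})$. Algorithms that use the order achieve $\widetilde O(d\sqrt V)$. Forgetting the order therefore costs a factor of up to $\sqrt d$, although the unknown parameter never changes.
- The cost is paid even without noise. For large $K$, every symmetric algorithm with worst-case regret $\mathrm{poly}(d)\sqrt K$ has regret $\Omega(d^{3/2})$ on a *noiseless* instance with at most two actions per round.

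The lower bound rests on a random data set that can be reordered into a valid history for each of $\Omega(d)$ different parameters. The upper bound uses a new convex confidence set and a new potential lemma.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly picks a vector in $\mathbb R^d$ and receives a noisy linear function of it. The minimax regret is $\widetilde\Theta(d\sqrt K)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). An agent that knows there is no noise pays only $O(d)$, because it can predict every action in the span of those it has tried.

Zhang et al. (2021) asked for one algorithm that covers both cases without being told the variances. Their algorithm VOFUL has regret $\widetilde O(d^{4.5}\sqrt V+d^5)$, and they expected a sharper potential lemma to lower the powers of $d$. Kim et al. (2022) reached $\widetilde O(d^{3/2}\sqrt V+d^2)$ with a close variant, VOFUL2. Zhao et al. (2023) then obtained $\widetilde O(d\sqrt V+d)$ with a different algorithm, SAVE.

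The two approaches differ in structure. The confidence set of VOFUL is defined by sums over the samples, so shuffling the samples does not change it. The same holds for least squares, OFUL and linear Thompson sampling. SAVE instead gives each sample a layer and a weight that depend on which samples came before it. This looks like a proof device for keeping the weights predictable, and one might expect a better concentration inequality to remove it. We ask:

> **Can an algorithm that forgets the order of its samples attain the optimal variance-dependent regret?**

### 1.1 Our Contributions

The answer is no, and we find the cost up to logarithmic factors.

| Total variance | Symmetric algorithms (this paper, tight) | SAVE |
|---|---|---|
| $1\le V\le d$ | $d^{3/2}\sqrt V$ | $d\sqrt V$ |
| $d\le V\le d^2$ | $d^2$ | $d\sqrt V$ |
| $V\ge d^2$ | $d\sqrt V$ | $d\sqrt V$ |

**Lower Bounds.** If a symmetric algorithm guarantees regret $\widetilde O(d^{\kappa}\sqrt{1+V})$, then $\kappa\ge3/2$. If it guarantees $\widetilde O(d\sqrt V+d^{\kappa})$, then $\kappa\ge2$. No improvement to the tests, the estimator or the potential lemma of VOFUL can pass these limits. They also hold for optimistic algorithms that intersect symmetric confidence sets over time, as VOFUL2 does. An algorithm with access to the unordered data needs $\widetilde\Omega(\sqrt d)$ further bits of state to match SAVE.

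**Upper Bound.** One symmetric algorithm attains all three rates without knowing $V$, and has regret $\widetilde O(d^{3/2})$ when $V=0$. It improves the VOFUL2 bound above by a factor of $\sqrt d$ both for $V\le1$ and for $V\ge d^2$.

### 1.2 Main Difficulties and Technical Innovations

**Limitations of Existing Lower Bounds.** The usual argument compares the laws of the full history under two parameters. It applies equally to SAVE, so it cannot give more than $\widetilde O(d\sqrt V+d)$. We need histories that are easy to distinguish but leave the same unordered data.

**Selection by Reordering.** Arrange about $d^2$ actions in a table, with one unknown parameter per row and one per column. Suppose every cell observed so far was slightly worse than a safe action. All columns may indeed be bad. The same data can also arise when column $i$ is good: the environment opened each row with a noisy draw from column $i$, and continued the row only when the draw was unlucky. The abandoned rows stay in the data, but each is explained by its own row parameter.

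Only one column can come first in a row, so an agent that knows the order has little to check. A symmetric agent must suspect every column. It ends up making $\Omega(d)$ pulls in each of $\Omega(d)$ columns, at a cost of order $d^{-1/2}$ per pull.

**Tests with Matrix Clipping.** VOFUL tests the residuals against clipped linear functions, with one vector setting both the direction and the clipping. We separate these roles and use the tests
$$\mathcal F=\Big\{x\mapsto\frac{x\cdot\mu}{1+x^\top Gx}\ :\ \mu\mu^\top\preceq G\preceq K^3I\Big\},$$
which take values in $[-\frac12,\frac12]$. This class has order $d^2$ parameters, too many for a union bound. We show that each member is close to an average of tests with $O(d\log K)$ parameters. The following lemma then replaces the convex potential lemma.

**Lemma 1 (Potential Lemma for Tests).** *Let $x_1,\dots,x_K$ lie in the unit ball and let $\tau\in[1/K,1]$. There are a set $J\subseteq[K]$ with $|J|\le3d\ln(1+K^3)/\tau$ and tests $a_k\in\mathcal F$, for $k\notin J$, such that*
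$$\Big\|x_k-\tau\sum_{s<k}a_k(x_s)x_s\Big\|\le\frac1K\quad(k\notin J),\qquad\sum_{k\notin J}a_k(x)^2\le\frac3\tau\quad(x\in\mathbb R^d).$$

The second inequality limits how much one noisy sample can widen all later confidence intervals together. The proof is in Appendix B.

## 2 Related Work

**Variance-Aware Linear Bandits.** With revealed variances, Zhou and Gu (2022) obtain regret $\widetilde O(d\sqrt V+d)$. Zhao et al. (2023, Theorem 2.3) obtain the same bound, with high probability, for bounded noise of unknown variance and arbitrary action sets. Both use order-dependent weights. Jia et al. (2024) and He and Gu (2025) prove variance-dependent lower bounds for unrestricted algorithms. For linear bandits these are of order at most $d\sqrt V+d$. We know of no earlier separation between symmetric and general algorithms for this problem.

**Regression with Adaptive Covariates.** Lattimore (2023) and Khamaru et al. (2021) show that choosing covariates after seeing the noise makes estimation harder. Chandak et al. (2026, Appendix C) give a related example for least squares. These constructions are the closest precedent for ours. They compare adaptive with fixed designs, while we compare two kinds of learner on adaptive designs. The online debiasing of Khamaru et al. is another use of the order of the samples. Our selection effect resembles the file drawer problem of Rosenthal (1979), except that no sample is withheld.

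**Borrowed Techniques.** Defining a confidence set by tests on the residuals comes from Zhang et al. (2021), and limiting each sample's leverage comes from Zhao et al. (2023). The matrix in the proof of Lemma 1 is a regularized M-estimator of scatter (Maronna, 1976), used much like online Lewis weights (Woodruff and Yasuda, 2023). Lemma 5 is a direct-sum argument in the style of Bar-Yossef et al. (2004).

## 3 Preliminaries

**Notations.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, and assume $d,K\ge2$. We write $\mathrm{clip}$ for projection onto $[-1,1]$. The letter $C$ denotes absolute constants that may change between lines, and $\widetilde O$ hides powers of $\ln(dK)$.

**Linear Bandits.** An *instance* has a parameter $\theta^*\in\mathbb B$. In round $k$ it offers a compact set $\mathcal A_k\subseteq\mathbb B$, which may depend on past actions and rewards. The algorithm plays $x_k\in\mathcal A_k$ and receives $y_k=x_k\cdot\theta^*+\varepsilon_k\in[-1,1]$. The law of $\varepsilon_k$ may depend on the past and on $x_k$. It has mean zero and a variance $\sigma_k^2$ that is never revealed. We set
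$$V=\sum_{k=1}^K\sigma_k^2,\qquad\mathfrak R^K=\sum_{k=1}^K\Big(\max_{x\in\mathcal A_k}x\cdot\theta^*-x_k\cdot\theta^*\Big).$$
Bounds on the $V$ of an instance are meant almost surely.

**Symmetric Algorithms.** Let $D_k$ be the multiset of pairs $(x_s,y_s)$ with $s<k$. An algorithm *with $m$ bits of state* has a random seed $\zeta$ and a state $S_k\in\{0,1\}^m$, with $S_1$ fixed. It follows rules
$$x_k=\pi_k(\zeta,S_k,D_k,\mathcal A_k),\qquad S_{k+1}=\psi_k(\zeta,S_k,D_k,\mathcal A_k,x_k,y_k),$$
for arbitrary measurable $\pi_k$ and $\psi_k$. It is *symmetric* if $m=0$. The rules may depend on $d$, $K$ and any promised bound on $V$. Computation and randomness are unlimited.

## 4 Construction and Theory for the Lower Bound

**Theorem 2.** *Let $d\ge1000m+2$, let $n$ be an integer with $1\le n\le\sqrt d$, and let $K\ge d^2n$. Every algorithm with $m$ bits of state satisfies at least one of the following.*

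*(a) On some instance with $V\le n^2$, and with $V=0$ if $n=1$,*
$$\mathbb E\,\mathfrak R^K\ge\frac{d^{3/2}n}{1152\,(500m+1)}.$$

*(b) On some instance with $V\le n^2$,*
$$\mathbb E\,\mathfrak R^K\ge\frac{K}{108\,d^{5/2}n}.$$

*These instances offer at most two actions per round.*

Alternative (b) is linear regret. An algorithm with a $\mathrm{poly}(d)\sqrt K$ guarantee must therefore satisfy (a) once $K$ exceeds a polynomial in $d$. Taking $n=1$ gives the noiseless claim in the abstract.

An intersection of past confidence sets retains information about the order, so it needs a separate statement. The proof is in Appendix C.

**Theorem 3.** *Let $1\le n\le\sqrt d$ be an integer and let $K\ge d^2n$. Let $\Theta(\cdot)$ map multisets to subsets of $\mathbb B$, with $\Pr[\theta^*\notin\Theta(D_k)]\le1/(27d^2n)$ for every instance, algorithm and $k\le K$. Then any algorithm that maximizes $\sup\{x\cdot\theta:\theta\in\bigcap_{s\le k}\Theta(D_s)\}$ over $x\in\mathcal A_k$ satisfies (a) with $m=0$.*

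### 4.1 Main Construction

Set
$$M=500m+1,\qquad g=\Big\lfloor\frac d{2M}\Big\rfloor,\qquad p=Mg,\qquad\Delta=\frac1{4\sqrt d}.$$
Then $g\ge d/(4M)$ and $d/4\le p\le d/2$. There are $p$ rows and $p$ columns. Split the columns into groups $\mathcal C_1,\dots,\mathcal C_M$ of size $g$. Split the rows into $g$ consecutive *sweeps* of $M$ rows, and assign the $c$-th row of each sweep to group $c$. For symmetric algorithms there is only one group.

For a row $j$, a vector $u\in\{0,1\}^p$ and $\alpha,\beta\in\mathbb R^p$, define
$$x(j,u)=\frac1{\sqrt2}\Big(e_j,\frac u{\sqrt p}\Big),\qquad\theta(\alpha,\beta)=\sqrt2\,(\alpha,\sqrt p\,\beta),$$
padded with zeros to length $d$. Then $x(j,u)\in\mathbb B$, and its mean reward is $\alpha_j+\beta\cdot u$. We will always have $|\alpha_j|\le3\Delta$ and $\|\beta\|\le2\Delta$, so $\|\theta(\alpha,\beta)\|^2\le26p\Delta^2\le1$.

A *coin* is a reward equal to $(4n-1)\Delta$ with probability $1/(2n)$, and to $-\Delta$ otherwise. It lies in $[-1,1]$, has mean $\Delta$, and has variance at most $8n\Delta^2$. An instance whose only randomness is at most $n$ coins per row therefore has
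$$V\le8pn^2\Delta^2\le n^2.\tag{1}$$
Call $n$ rewards *flat* if all equal $-\Delta$. Independent coins are flat with probability $\rho=(1-\frac1{2n})^n\in[\frac12,\frac23]$.

**The table.** The random table $T$ has independent rows. For a row $j$ in group $c$, draw $u_j$ uniformly from the 0/1 vectors supported on $\mathcal C_c$. Independently choose one of two types.

- With probability $1/(1+\rho)$ the row is *loose*. It has $n$ samples with action $x(j,u_j)$, whose rewards are independent coins.
- With probability $\rho/(1+\rho)$ the row is *linked*. For each $i\in\mathcal C_c$ with $u_j(i)=0$ it has a *cell* $(j,i)$, made of $n$ copies of the sample $(x(j,u_j+e_i),-\Delta)$.

Given a *lead* $i\in\mathcal C_c$, we lay the row out in $gn$ *slots*. A linked row lists cell $(j,i)$ first, and then the other columns of $\mathcal C_c$ in increasing order. Each absent cell is replaced by $n$ *blanks* $(0,0)$. A loose row lists its samples and then blanks.

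**Showing the table.** Rows are shown in increasing order. Let $N=\lfloor K/(pgn)\rfloor-1$. Since $pg\le d^2/4$ and $K\ge d^2n$, we have $N\ge2K/(d^2n)$.

A slot $(x,y)$ takes $N+1$ rounds. In the first $N$ rounds we offer $\{0,x\}$ until $x$ is played. If $x$ is still unplayed, the last round offers $\{x\}$. Once $x$ is played, the rest of the slot offers $\{0\}$. Action $x$ pays $y$ and action $0$ pays $0$. Rounds after the last row offer $\{0\}$.

Whatever the algorithm does, the slot adds $(x,y)$ and $N$ blanks to the data. In particular, the multiset at the end of a row depends on neither the algorithm nor the leads.

**The null parameter.** Let $\theta^0=\theta(\alpha,0)$, with $\alpha_j=-\Delta$ for linked rows and $\alpha_j=\Delta$ for loose rows. Conditionally on the types and the vectors $u_j$, showing the table with any fixed leads is an instance with parameter $\theta^0$, and (1) holds.

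If $n=1$, we instead condition on the whole table and let $\alpha_j\in\{-\Delta,3\Delta\}$ be the single reward of each loose row. This instance is noiseless. In both cases every cell has mean $-\Delta$.

**The alternative parameters.** For $i\in\mathcal C_c$, let $\theta^i=\theta(\alpha,2\Delta e_i)$. Outside group $c$, put $\alpha_j=-\Delta$ for linked rows and $\alpha_j=\Delta$ for loose rows. Inside group $c$, use the following values.

| Case | Row $j$ | $\alpha_j$ | Mean rewards under $\theta^i$ |
|---|---|---|---|
| 1 | linked, $u_j(i)=1$ | $-3\Delta$ | $-\Delta$ |
| 2 | loose, $u_j(i)=1$, flat | $-3\Delta$ | $-\Delta$ |
| 3 | loose, $u_j(i)=0$ | $\Delta$ | $\Delta$ |
| 4 | linked, $u_j(i)=0$ | $-\Delta$ | $\Delta$ in cell $(j,i)$, $-\Delta$ in other cells |
| 5 | loose, $u_j(i)=1$, not flat | $-\Delta$ | $\Delta$ |

The rewards in cases 4 and 5 are biased for $\theta^i$. The next lemma shows that the two biases cancel exactly when column $i$ comes first.

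**Lemma 4 (Reordering).** *Fix a row $j$ in group $c$ and a column $i\in\mathcal C_c$, and compute $\theta^i$ from $T$. Form $\widetilde T$ by giving a fresh coin as reward to every sample in row $j$ whose action has mean $\Delta$ under $\theta^i$.*

*(i) Show rows $1,\dots,j$ of $\widetilde T$. Use lead $i$ for the rows of group $c$ before $j$, and any fixed leads for the other rows. This is a mixture of instances with $\theta^*=\theta^i$ and $V\le n^2$.*

*(ii) For every function $\Phi\ge0$, we have $\mathbb E\,\Phi(\theta^i,T)\le3\,\mathbb E\,\Phi(\theta^i,\widetilde T)$.*

*Proof.* (i) Call a row of group $c$ *critical* if it is in case 4 or 5. Condition on:

- rows $j,\dots,p$ of $T$;
- for each noncritical row before $j$, its type, its vector $u$ and, in group $c$, its case;
- for each critical row before $j$, only that it is critical and the vector $u^+$ obtained by setting $u(i)=1$.

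This determines $\theta^i$, and the rows remain independent. In row $j$ of $\widetilde T$ and in the earlier noncritical rows, each nonblank reward is either the constant $-\Delta$ at an action of mean $-\Delta$, or an independent coin at an action of mean $\Delta$.

Now take a critical row $j'<j$. Its lead is $i$, so its first $n$ slots have action $x(j',u^+)$ in both cases. Let $P$ be the law of $n$ independent coins. Before conditioning, case 4 with this $u^+$ has probability $2^{-g}\rho/(1+\rho)$ and gives flat rewards. Case 5 with this $u^+$ and a given nonflat reward vector $y$ has probability $2^{-g}P(y)/(1+\rho)$. Since $P(\text{flat})=\rho$, the conditional law of the first $n$ rewards is exactly $P$.

These rewards determine the rest of the row. If they are flat, the row is linked, and its other cells pay their mean $-\Delta$. Otherwise the remaining slots are blank. Thus every action set is determined by the past, and every reward has the correct conditional mean. The variance bound is (1).

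(ii) Condition on the other rows, on $u_j$ and on the case of row $j$. This fixes $\theta^i$. In cases 1 to 3, resampling leaves the law of the row unchanged. In cases 4 and 5, the replaced rewards had law $P$ conditioned on an event of probability $\rho$ or $1-\rho$. Both are at least $1/3$. ∎

### 4.2 Proof of Theorem 2

Draw leads $L_c\in\mathcal C_c$ uniformly, independently of each other and of $T$. The *null run* shows $T$ with lead $L_c$ in every row of group $c$.

A *target* is a triple $t=(j,i,s)$, where $j$ is a row, $i$ is a column in the group $c$ of that row, and $s\in[n]$. There are $pgn$ targets. A target is *present* if cell $(j,i)$ exists, which has probability $\rho/(2+2\rho)\ge1/6$. It is *refused* if it is present and the algorithm plays $0$ in all of the first $N$ rounds of the $s$-th slot of that cell.

Let $P_t$ be the probability that $t$ is refused in the null run. Let $P'_t$ be this probability in the *hybrid run*, which differs only by using lead $i$ for the rows of group $c$ before $j$.

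For a symmetric algorithm $P_t=P'_t$, because both runs begin row $j$ with the same multiset. Appendix C proves the general version.

**Lemma 5.** *The average of $P_t-P'_t$ over all targets is at most $\sqrt{2m\ln2/M}\le1/18$.*

Suppose first that $P'_t\le1/18$ for every $t$. Then the average of $P_t$ is at most $1/9$. Under $\theta^0$, each present target that is not refused costs $\Delta$. The expected regret of the null run is therefore at least
$$\Delta\,pgn\Big(\frac16-\frac19\Big)\ge\frac{d^{3/2}n}{1152M}.$$
The null run is a mixture of instances, so one of them satisfies (a).

Otherwise $P'_t>1/18$ for some $t=(j,i,s)$. Perform its hybrid run on $\widetilde T$, offering $\{0\}$ after row $j$. By Lemma 4(ii), $t$ is refused with probability at least $1/54$. By Lemma 4(i), this run is a mixture of instances with parameter $\theta^i$ and $V\le n^2$. The refused action has mean $\Delta$, so the expected regret is at least
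$$\frac{N\Delta}{54}\ge\frac K{108\,d^{5/2}n}.$$
One of these instances satisfies (b). ∎

**Remark.** The condition $n\le\sqrt d$ only keeps rewards in $[-1,1]$. With rewards in $[-R,R]$ and $K$ large enough, the bound $\Omega(d^{3/2}\sqrt V)$ persists up to $V=dR^2$. If instead we allow $\|\theta^*\|\le\sqrt d$, we can take $n=1$ and $\Delta=1/4$, and the noiseless bound becomes $\Omega(d^2)$.

## 5 Algorithm and Theory for the Upper Bound

Fix $\delta\in(0,1/2]$, and put $\ell=\ln(dK/\delta)$ and $\iota=d\ell^2$.

**Theorem 6.** *Algorithm 1 is symmetric. On every instance, with probability at least $1-\delta$,*
$$\mathfrak R^K\le C\ell^4\min\big\{d^{3/2}\sqrt{1+V},\ d\sqrt V+d^2\big\}.$$

Together with Theorem 2, this determines the minimax rate. The details are in Appendix D.

**Corollary 7.** *Let $K\ge d^5$ and $1\le W\le K$. Over instances with $V\le W$, the minimax expected regret of symmetric algorithms is*
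$$\widetilde\Theta\big(\min\{d^{3/2}\sqrt W,\ d\sqrt W+d^2\}\big).$$

### 5.1 Main Algorithm

For a function $a$ and a vector $z=(z_s)_{s<k}$, define
$$B_k(a,z)=\min\Big\{\sum_{s<k}a(x_s)^2z_s^2+\iota,\ \ \sum_{s<k}z_s^2+\ell\Big\}.$$
The first term will give the bound $d\sqrt V+d^2$, and the second will give $d^{3/2}\sqrt{1+V}$.

**Algorithm 1.** Let $C_0$ be a sufficiently large absolute constant. In round $k$:

1. Choose $\hat\theta_k\in\arg\min_{\theta\in\mathbb B}\sum_{s<k}(y_s-x_s\cdot\theta)^2$, and set $\hat\varepsilon_s=y_s-x_s\cdot\hat\theta_k$ for $s<k$.
2. Form the convex set
$$\Theta_k=\Big\{\theta\in\mathbb B:\ \Big|\sum_{s<k}a(x_s)(y_s-x_s\cdot\theta)\Big|\le C_0\sqrt{\iota B_k(a,\hat\varepsilon)}\ \text{ for all }a\in\mathcal F\Big\}.$$
3. Let $(x_k,\theta_k)$ maximize $x\cdot\theta$ over $\mathcal A_k\times\Theta_k$, and play $x_k$.

Ties, and the case of an empty $\Theta_k$, are resolved by a fixed rule that ignores the order. Every step then depends on the past only through $D_k$.

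### 5.2 Proof of Theorem 6

Let $U_k=\sum_{s<k}\varepsilon_s^2$ and $U=U_{K+1}$. Appendix D proves the following lemma.

**Lemma 8.** *With probability at least $1-\delta$, we have $U\le C(V+\ell)$, $\theta^*\in\Theta_k$ for all $k$, and*
$$\Big|\sum_{s<k}a(x_s)\,x_s\cdot(\theta-\theta^*)\Big|\le C\sqrt{\iota B_k(a,\varepsilon)}\qquad\text{for all }k,\ \theta\in\Theta_k,\ a\in\mathcal F.$$

Work on this event. By optimism, the regret in round $k$ is at most $w_k=x_k\cdot(\theta_k-\theta^*)\in[0,2]$. We bound the $q$-th largest of these numbers.

Let $q_0=6d\ln(1+K^3)\le Cd\ell$, and fix an integer $q\in[q_0,K]$. Apply Lemma 1 with $\tau=q_0/q$, so that $|J|\le q/2$. Among the $q$ rounds with the largest $w_k$, let $H$ contain those outside $J$. Then $q/2\le|H|\le q$.

For $k\in H$, the first inequality of Lemma 1 and Lemma 8 give
$$w_k\le C\tau\sqrt{\iota B_k(a_k,\varepsilon)}+2/K.$$
The second inequality of Lemma 1, applied at each $x_s$, gives
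$$\sum_{k\in H}B_k(a_k,\varepsilon)\le\min\{3U/\tau+q\iota,\ q(U+\ell)\}.$$
By Cauchy–Schwarz and $\tau q=q_0$,
$$\sum_{k\in H}w_k\le C\sqrt{\iota\min\{q_0U+q_0^2\iota,\ q_0^2(U+\ell)\}}=:\Psi.$$
The $q$-th largest $w_k$ is thus at most $2\Psi/q$, and $\Psi$ does not depend on $q$. Summing over $q$ yields $\mathfrak R^K\le2q_0+2\Psi(1+\ln K)$. Finally, $U\le C(V+\ell)$ implies
$$\Psi\le C\ell^3\min\{d\sqrt V+d^2,\ d^{3/2}\sqrt{1+V}\},$$
which proves the theorem. ∎

## 6 Discussions

The guarantee $\mathrm{poly}(d)\sqrt{1+V}$ of Zhang et al. (2021) can be improved to $d^{3/2}\sqrt{1+V}$ with a symmetric confidence set, and no further. The remaining factor of $\sqrt d$ requires information about the order of the samples.

Our lower bound uses adaptively chosen action sets, which the analyses of VOFUL and SAVE both permit. We do not know whether the gap remains for action sets fixed in advance, or for revealed variances. We have not optimized the logarithms, and we do not claim that the dependence on $m$ is tight. Although $\Theta_k$ is convex, we know no efficient separation oracle for it, so Theorem 6 is only a statistical guarantee.

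## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
- K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT 2008.
- V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab., 2004.
- J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
- Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS 2024.
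- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- Y. Kim, I. Yang, K.-S. Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. NeurIPS 2022.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT 2023.
- R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.
- R. Rosenthal. The file drawer problem and tolerance for null results. Psychological Bulletin, 1979.
- D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA 2023.
- Z. Zhang, J. Yang, X. Ji, S. S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS 2021.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT 2023.
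- D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS 2022.

## A Technical Lemmas

The following bounds are standard. The first combines a supermartingale of Bercu and Touati (2008) with the method of mixtures of de la Peña et al. (2004).

**Lemma 9.** *Fix $f:\mathbb B\to[-1,1]$ and $\eta,\gamma\in(0,1]$, and write $f_s=f(x_s)$. With probability at least $1-3\gamma$, the following hold for all $k\le K+1$, with sums over $s<k$:*
$$\Big(\sum f_s\varepsilon_s\Big)^2\le\Big(\eta+\sum f_s^2(\varepsilon_s^2+\sigma_s^2)\Big)\ln\frac{6K}{\eta\gamma^2},\tag{2}$$
$$\sum f_s^2\sigma_s^2\le2\sum f_s^2\varepsilon_s^2+8\ln\frac1\gamma,\qquad\sum f_s^2\varepsilon_s^2\le2\sum f_s^2\sigma_s^2+4\ln\frac1\gamma.\tag{3}$$

*Proof.* We have $|\varepsilon_s|\le2$ and $\sigma_s^2\le1$. Put $X=\sum f_s\varepsilon_s$ and $Q=\sum f_s^2(\varepsilon_s^2+\sigma_s^2)\le5K$. Since $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$, the process $\exp(\lambda X-\lambda^2Q/2)$ is a supermartingale for each $\lambda$. Averaging over $\lambda\sim N(0,1/\eta)$ gives the supermartingale
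$$\sqrt{\frac\eta{Q+\eta}}\exp\Big(\frac{X^2}{2(Q+\eta)}\Big).$$
Ville's inequality gives (2).

For $Z\in[0,1]$, convexity gives $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Apply these conditionally to $Z=f_s^2\varepsilon_s^2/4$, and use Ville's inequality twice to obtain (3). ∎

## B Proof of Lemma 1

Let $\lambda=K^{-2}$. For positive definite $\Sigma$, define
$$F_k(\Sigma)=\lambda I+\sum_{s<k}\frac{\tau\,x_sx_s^\top}{\tau+x_s^\top\Sigma^{-1}x_s}.$$
This map is continuous, is increasing in the semidefinite order, and is bounded above by $(\lambda+K)I$.

We construct fixed points $\Sigma_k=F_k(\Sigma_k)$, starting from $\Sigma_1=\lambda I$. Given $\Sigma_k$, put $h_k(x)=x^\top\Sigma_k^{-1}x$ and $\omega_k=\tau/(\tau+h_k(x_k))$. Then $F_{k+1}(\Sigma_k)=\Sigma_k+\omega_kx_kx_k^\top\succeq\Sigma_k$. The iterates of $F_{k+1}$ from $\Sigma_k$ therefore increase to a fixed point $\Sigma_{k+1}$, and
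$$\Sigma_{k+1}\succeq\Sigma_k+\omega_kx_kx_k^\top.\tag{4}$$

**The exceptional set.** Let $J=\{k:h_k(x_k)>\tau\}$. For $k\in J$, (4) multiplies the determinant by at least $1+\omega_kh_k(x_k)\ge1+\tau/2\ge e^{\tau/3}$. The determinant never decreases, and its total growth is at most $(1+K^3)^d$. This proves the bound on $|J|$.

**The tests.** For $k\notin J$, set $G=\Sigma_k^{-1}/\tau$ and $\mu=Gx_k$. Then $G\preceq K^3I$. Also $\mu^\top G^{-1}\mu=h_k(x_k)/\tau\le1$, so $\mu\mu^\top\preceq G$. The corresponding member of $\mathcal F$ is
$$a_k(x)=\frac{x^\top\Sigma_k^{-1}x_k}{\tau+h_k(x)}.$$
The fixed-point equation gives
$$\tau\sum_{s<k}a_k(x_s)x_s=(\Sigma_k-\lambda I)\Sigma_k^{-1}x_k=x_k-\lambda\Sigma_k^{-1}x_k.$$
Since $\Sigma_k\succeq\lambda I$, we have $\|\lambda\Sigma_k^{-1}x_k\|^2\le\lambda h_k(x_k)\le K^{-2}$. This is the first inequality.

**The sum of squares.** For $k\notin J$, (4) and the Sherman–Morrison formula give
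$$h_k(x)-h_{k+1}(x)\ge\frac{(x^\top\Sigma_k^{-1}x_k)^2}{1/\omega_k+h_k(x_k)}\ge\frac{(x^\top\Sigma_k^{-1}x_k)^2}3.$$
Hence
$$a_k(x)^2\le\frac{3(h_k(x)-h_{k+1}(x))}{(\tau+h_k(x))^2}\le\frac3{\tau+h_{k+1}(x)}-\frac3{\tau+h_k(x)}.$$
The last difference is nonnegative for every $k$, and these differences sum to at most $3/\tau$. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Lemma 5

Fix a sweep, and let $S$ be the algorithm's state at its start in the null run. Put $Z_c=(\zeta,T,L_1,\dots,L_{c-1})$. The multiset at the start of the sweep is a function of $T$. Thus, for a target $t=(j,i,s)$ in the $c$-th row of the sweep, the indicator of refusal is a function $\phi_t(Z_c,S,L_c)$.

Let $\nu_l$ be the law of $(Z_c,S)$ given $L_c=l$, and let $\bar\nu$ be its unconditional law. In the hybrid run, the corresponding pair has law $\nu_i$ and is independent of the lead $L_c$ used in row $j$. Therefore
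$$P_t-P'_t=\frac1g\sum_{l\in\mathcal C_c}\int\phi_t(\cdot,l)\,d(\nu_l-\nu_i)\le\frac1g\sum_{l\in\mathcal C_c}\mathrm{TV}(\nu_l,\nu_i).$$
Write $\mathsf I$ for mutual information. By the triangle inequality, Pinsker's inequality and Jensen's inequality, the average of the right side over $i\in\mathcal C_c$ is at most
$$\frac2g\sum_{l\in\mathcal C_c}\mathrm{TV}(\nu_l,\bar\nu)\le\sqrt{2\,\mathsf I(Z_c,S;L_c)}=\sqrt{2\,\mathsf I(S;L_c\mid Z_c)}.$$
The equality holds because $L_c$ is independent of $Z_c$. By the chain rule,
$$\sum_{c=1}^M\mathsf I(S;L_c\mid Z_c)=\mathsf I(S;L_1,\dots,L_M\mid\zeta,T)\le m\ln2.$$
Average over $c$ using Jensen's inequality, and then over sweeps. ∎

### C.2 Proof of Theorem 3

Use the construction with $M=1$, with $N=1$, and with one fixed lead. The proof of Lemma 4 does not depend on $N$. Write $\delta=1/(27d^2n)$ and fix a column $i$.

Consider a fixed slot position in row $j$, holding $(x,y)$. Let $D$ be the multiset at its start. In the two rounds of the slot, the algorithm can see only three multisets: $D$, $D$ plus a blank, and $D$ plus $(x,y)$. Each is the data at a fixed round under the algorithm that always accepts, or under the one that always refuses. None depends on the leads of earlier rows.

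By Lemma 4(i), each of these multisets, computed from $\widetilde T$, gives a confidence set that misses $\theta^i$ with probability at most $\delta$. By Lemma 4(ii), the probability is at most $3\delta$ for $T$. A union bound shows that, with probability at least $1-9pgn\delta\ge11/12$, $\theta^i$ lies in every confidence set used while the table is shown in the null run.

On this event, every present target in column $i$ has optimistic value at least $\Delta>0$, so it is not refused. Each target is therefore present and not refused with probability at least $1/6-1/12$. The expected regret under $\theta^0$ is at least $\Delta pgn/12\ge d^{3/2}n/768$. ∎

## D Missing Proofs in Section 5

### D.1 Reducing the Number of Tests

**Lemma 10.** *There is a finite set $\mathcal N$ of functions $\mathbb B\to[-1,1]$, with $\ln|\mathcal N|\le C\iota$, that has the following property. For each $a\in\mathcal F$ there is a random $f\in\mathcal N$ such that, for all $x\in\mathbb B$,*
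$$|\mathbb Ef(x)-a(x)|\le C/K,\qquad\mathbb Ef(x)^2\le2a(x)^2+C/K.$$

*Proof.* We replace $G$ by a Gaussian sketch of Johnson–Lindenstrauss type. Let $r=6+\lceil22\ln K\rceil$ and $\tilde x=(x,1)$. For $\Gamma\in\mathbb R^{r\times(d+1)}$, define
$$f_{\Gamma,\mu}(x)=\mathrm{clip}\Big(\frac{(r-2)\,x\cdot\mu}{\max\{1,\|\Gamma\tilde x\|^2\}}\Big).$$
Given $a$ with parameters $(G,\mu)$, draw the rows of $\Gamma$ independently from $N(0,\mathrm{diag}(G,1))$. For fixed $x$, we have $\|\Gamma\tilde x\|^2=(1+x^\top Gx)\chi$, where $\chi$ is chi-squared with $r$ degrees of freedom.

The variable $Y=(r-2)/\chi$ has $\mathbb EY=1$ and $\mathbb EY^2=(r-2)/(r-4)\le2$. The value $f_{\Gamma,\mu}(x)$ lies between $0$ and $a(x)Y$. It equals $a(x)Y$ when $\chi\ge r/2$, because $|a|\le1/2$. The Chernoff bound gives
$$\Pr[\chi<r/2]\le(\sqrt e/2)^{r/2}\le e^{-r/11}\le K^{-2}.$$
Thus $\mathbb Ef_{\Gamma,\mu}(x)^2\le2a(x)^2$, and Cauchy–Schwarz gives $|\mathbb Ef_{\Gamma,\mu}(x)-a(x)|\le1/K$.

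It remains to discretize. Put $b=\sqrt{2rd}\,K^2$. We have $\|\mu\|\le b$ and $\mathbb E\|\Gamma\|_F^2\le2rdK^3$, so $\Pr[\|\Gamma\|_F>b]\le1/K$. For $\|\Gamma\|_F,\|\mu\|\le b$, the value $f_{\Gamma,\mu}(x)$ is Lipschitz in $(\Gamma,\mu)$ with constant $(dK)^{O(1)}$, uniformly in $x$. These functions therefore have a uniform $1/K$-net of size $(dK)^{O(rd)}$.

Let $\mathcal N$ be this net together with the zero function. Let $f$ be the net approximation of $f_{\Gamma,\mu}$ if $\|\Gamma\|_F\le b$, and zero otherwise. This changes each of the two moments by at most $C/K$. ∎

### D.2 Proof of Lemma 8

Enlarge $\mathcal N$ by a uniform $1/K$-net of the linear functions $x\mapsto x\cdot v$, $v\in\mathbb B$. We still have $\ln|\mathcal N|\le C\iota$. Apply Lemma 9 to:

- $f\equiv1$, with $\eta=1$ and $\gamma=\delta/9$;
- each coordinate function, with $\eta=1/d$ and $\gamma=\delta/(9d)$;
- each $f\in\mathcal N$, with $\eta=1$ and $\gamma=\delta/(9|\mathcal N|)$.

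All conclusions hold together with probability at least $1-\delta$. The rest of the proof is deterministic, and sums run over $s<k$.

**The noise passes all tests.** Inequalities (3) for $f\equiv1$ give $U\le C(V+\ell)$ and
$$\sum(\varepsilon_s^2+\sigma_s^2)\le C(U_k+\ell).\tag{5}$$
For $f\in\mathcal N$, bound the right side of (2) using either (3) or (5). This gives $(\sum f(x_s)\varepsilon_s)^2\le C\iota B_k(f,\varepsilon)$.

Given $a\in\mathcal F$, average over the random $f$ from Lemma 10, with the data held fixed. We have $\mathbb E_fB_k(f,\varepsilon)\le CB_k(a,\varepsilon)$, so
$$\Big|\sum a(x_s)\varepsilon_s\Big|\le\mathbb E_f\Big|\sum f(x_s)\varepsilon_s\Big|+C\le C\sqrt{\iota B_k(a,\varepsilon)}.\tag{6}$$

**Residuals can replace the noise.** Put $v=\hat\theta_k-\theta^*$ and $z=\sum(x_s\cdot v)^2=\sum(\hat\varepsilon_s-\varepsilon_s)^2$. Optimality of $\hat\theta_k$ gives
$$\sum\hat\varepsilon_s^2\le U_k,\qquad z\le2\sum\varepsilon_s\,x_s\cdot v.$$
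Apply (2) to the net function nearest to $x\mapsto x\cdot v/2$, and use $\varepsilon_s^2+\sigma_s^2\le5$. This gives $z\le C\sqrt{\iota(z+1)}$, so $z\le C\iota$. The first terms in the minima defining $B_k(a,\varepsilon)$ and $B_k(a,\hat\varepsilon)$ are therefore within a constant factor of each other.

Summing (2) over the coordinate functions and using (5) gives $\|\sum\varepsilon_sx_s\|^2\le C\ell(U_k+\ell)$. Since $\|v\|\le2$,
$$z\le C\sqrt{\ell(U_k+\ell)}\le U_k/4+C\ell.$$
Combining this with $U_k\le2\sum\hat\varepsilon_s^2+2z$ yields $U_k\le4\sum\hat\varepsilon_s^2+C\ell$. The second terms are thus also within a constant factor, and
$$C^{-1}B_k(a,\varepsilon)\le B_k(a,\hat\varepsilon)\le CB_k(a,\varepsilon).\tag{7}$$

The constants in (6) and (7) do not depend on $C_0$. For large enough $C_0$, these inequalities imply $\theta^*\in\Theta_k$. Subtracting the constraints for $\theta$ and $\theta^*$ and using (7) gives the last claim. ∎

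### D.3 Proof of Corollary 7

For the upper bound, use Theorem 6 with $\delta=1/K$ and the bound $\mathfrak R^K\le2K$.

For the lower bound, use Theorem 2 with $m=0$ and $n=\lfloor\sqrt{\min\{W,d\}}\rfloor$. Since $K\ge d^5\ge d^4n^2$, both alternatives give regret $\Omega(d^{3/2}n)$. This settles the range $W\le d^2$.

For $W\ge d^2$ we use the standard hypercube argument, which applies to all algorithms. Let $K'=\lfloor W\rfloor$ and $\eta=1/(8\sqrt{K'})$. Offer $\{\pm d^{-1/2}\}^d$ for $K'$ rounds, with rewards in $\{\pm1\}$. Afterwards offer $\{0\}$, with reward zero. Draw $\theta^*$ uniformly from $\{\pm\eta\sqrt d\}^d$. Then $\|\theta^*\|=\eta d\le1/8$ and $V\le W$.

Flipping one sign of $\theta^*$ changes each mean by $2\eta$. The KL divergence between the two histories is at most $K'\cdot4\eta^2/(1-1/64)=4/63$, so their total variation distance is below $1/2$. In the first $K'$ rounds, each coordinate of each action therefore has the wrong sign with probability at least $1/4$, at a cost of $2\eta$. The expected regret is at least $K'd\eta/2=d\sqrt{K'}/16$. ∎
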